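\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{innerpreview}{Theorem}
\newenvironment{preview}[1]{\renewcommand\theinnerpreview{#1}\innerpreview}{\endinnerpreview}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\bA}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\UU}{\cU^{-1}(\cU)}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\Risk}{\mathrm R_{\cU}}
\newcommand{\Vote}{\mathrm{VOTE}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\err}{\mathrm{err}}

\title{Optimal Boosting of Barely Robust Learners:\\ A Sharp Threshold and an Unavoidable Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

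\begin{document}
\maketitle

\begin{abstract}
A barely robust learner uses $m$ examples to find a predictor that is robust on a $\beta$ fraction of the distribution and has natural error at most $\eta$. Blum, Montasser, Shakhnarovich and Zhang boosted such learners when $\eta\le\beta/6$, and asked whether $\eta$ must depend on $\beta$. We show that the threshold is $\eta=\beta/2$. Below it, robust risk $\epsilon$ is attained with probability $1-\delta$ from
\[
O\!\left(\frac{\beta m}{(\beta-2\eta)^2}\cdot\frac{\log(1/\epsilon)}{\epsilon}+\frac{\log(1/\delta)}{\epsilon}\right)
\]
examples by an oracle-efficient algorithm. For $\beta/6\le\eta<\beta/2$ and all large $m$, we prove a matching lower bound against every learner, black-box or not. In particular, some robustly learnable binary classes have sample complexity of order $\log(1/\epsilon)/\epsilon$, a rate that cannot occur for VC classes.
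\end{abstract}

\noindent\textbf{Keywords:} Adversarial Robustness, Boosting, Sample Complexity

\section{Introduction}

Suppose that an adversary may replace a test point $x\in\cX$ by any point of a known set $\cU(x)\subseteq\cX$. For a target concept $c$ and a distribution $D$, a predictor $h$ is then judged by its \emph{robust risk}
\[
\Risk(h;D_c)=\Pr_{x\sim D}\left[\exists z\in\cU(x):h(z)\ne c(x)\right].
\]
Blum, Montasser, Shakhnarovich and Zhang \cite{BMSZ} showed that this risk can be made arbitrarily small, starting from a learner whose predictors are robust on only a small fraction of $D$. Their boosters need these predictors to be very accurate on unperturbed points. They left open how accurate, and gave no lower bound on the cost of boosting. This leads to our question:
\begin{center}
\emph{Which barely robust learners can be boosted, and how many examples and oracle calls does it take?}
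\end{center}

\subsection{Main Contributions}

We use the definition of \cite{BMSZ}, writing $\eta$ for the natural error and reserving $\epsilon$ for the target robust risk. The set $\UU(x)$ consists of all $\tilde x$ with $\cU(\tilde x)\cap\cU(x)\neq\emptyset$. Call $D$ \emph{admissible} for $c$ if $\Risk(c;D_c)=0$.

\begin{defn}[Barely Robust Learner]\label{def:barely}
A learner $\bA$ is \emph{$(\beta,\eta,\delta_0)$-barely robust} for $c$ with $m\ge1$ examples if the following holds for every admissible $D$. With probability at least $1-\delta_0$, its output $h$ on $m$ i.i.d.\ examples from $D_c$ satisfies
\begin{equation}\label{eq:barely}
\Pr_{x\sim D}\left[\forall\tilde x\in\UU(x):h(\tilde x)=h(x)\right]\ge\beta
\quad\text{and}\quad
\Pr_{x\sim D}[h(x)\ne c(x)]\le\eta .
\end{equation}
\end{defn}

For $\eta<\beta/2$, our bounds are stated in terms of
\begin{equation}\label{eq:Gamma}
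\gamma=\beta-2\eta,\qquad
\Gamma=\left(\sqrt{\beta-\eta}-\sqrt\eta\right)^2,\qquad\text{which satisfy}\quad
\frac{\gamma^2}{2\beta}\le\Gamma\le\frac{\gamma^2}{\beta}.
\end{equation}
Thus $\Gamma=\Theta(\beta)$ when $\eta\le\beta/6$. We first give a booster that works for every $\eta<\beta/2$ and needs only constant confidence from $\bA$.

\begin{preview}{\ref{thm:main}}
If $0<\eta<\beta/2$, any $(\beta,\eta,\frac12)$-barely robust learner with $m$ examples can be boosted to robust risk $\epsilon$ and confidence $1-\delta$ using
\[
O\!\left(\frac{m\log(1/\epsilon)}{\Gamma\epsilon}+\frac{\log(1/\delta)}{\epsilon}\right)\text{ examples and }
O\!\left(\frac{\log(1/\epsilon)}{\Gamma}+\log\frac1\delta\right)\text{ oracle calls.}
\]
\end{preview}

The main new construction of this paper shows that this sample size is optimal, including its logarithm. This holds even for learners that know the concept class and have unlimited computation.

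\begin{preview}{\ref{thm:samples}}
If $\beta/6\le\eta<\beta/2$ and $m$ is large enough, some binary class is $(\beta,\eta,\delta_0)$-barely robustly learnable with $m$ examples, but requires $\Omega\big(\frac{m\log(1/\epsilon)}{\Gamma\epsilon}+\frac{\log(1/\delta)}{\epsilon}\big)$ examples for robust learning, for all small $\epsilon$ and $\delta$.
\end{preview}

The range of $\eta$ and the leading term in the number of calls are also best possible.

\begin{preview}{\ref{thm:threshold}}
If $\eta>\beta/2$, barely robust learnability does not imply robust learnability. If $0<\eta<\beta/2$ and $\beta\le1/2$, black-box boosting requires $\Omega(\log(1/\epsilon)/\Gamma)$ calls.
\end{preview}

This answers the question in Section~5 of \cite{BMSZ} about learners with natural error $1/3$. They can be boosted when $\beta>2/3$, and in general they cannot when $\beta<2/3$.

\paragraph{The Resulting Landscape.}
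The table compares upper bounds, omitting constant factors and additive $\log(1/\delta)/\epsilon$ terms. Here $T_0=\lceil\ln(2/\epsilon)/\beta\rceil$ and $n$ is the number of examples. The two earlier bounds also require $m$ to be at least logarithmic in $1/\delta_0$.

\begin{center}\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lllll}
\toprule
& Error $\eta$ & Failure $\delta_0$ & Examples & Calls\\
\midrule
\cite[Thm.~1]{BMSZ} & $\beta\epsilon/2$ & $\delta/(2T_0)$ & $\frac{m}{\beta\epsilon}\log\frac1\epsilon$ & $T_0$\\
\cite[Cor.~2]{BMSZ} & $\beta/6$ & $\beta/(6\ln6)$ & $\frac{m}{\beta\epsilon}\log^2\frac{m}{\beta\epsilon}$ & $\frac{\log n}{\beta}\log\frac{\log n}{\delta}$\\
Theorem~\ref{thm:main} & any $\eta<\beta/2$ & $1/2$ & $\frac{m}{\Gamma\epsilon}\log\frac1\epsilon$ & $\frac1\Gamma\log\frac1\epsilon+\log\frac1\delta$\\
Theorem~\ref{thm:cascade} & $\beta\epsilon/2$ & $\delta/(2T_0)$ & $\frac{m}{\beta\epsilon}$ & $T_0$\\
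\bottomrule
\end{tabular}
\end{center}

\paragraph{A Further Result.}
The last row keeps the stronger hypothesis of \cite[Theorem~1]{BMSZ} and removes the logarithm from its conclusion. Appendix~\ref{app:cascade} gives a matching lower bound for $\beta\le1/4$.

\subsection{Related Work}

The closest work is \cite{BMSZ}. We use its selective classifiers and its cascade, and our lower bounds enlarge the three-point cells in the proof of its Theorem~8.

Our upper bound combines these with two known ideas. The weight update is that of Schapire and Singer \cite{SS} for abstaining hypotheses. The generalization argument is stable sample compression, due to Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}. Da Cunha, Larsen and Ritzert \cite{CLR} discovered that boosting by resampling is stable in this sense. We add an acceptance test, analyzed by a change of measure, and we stop before the training error reaches zero. These changes allow constant confidence and replace their factor $\log(n/\delta)$ by $\log(1/\epsilon)$. Our bound on oracle calls adapts Freund's argument with noisy copies of the target \cite{Freund}.

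Theorem~\ref{thm:samples} contrasts with ordinary binary learning. There, a class that is weakly learnable with advantage $\gamma$ from $m$ examples has VC dimension $O(m/\gamma)$; see Blanc, Hayderi, Koch and Tan \cite[Appendix~A]{BHKT}. Hence $O((m/\gamma+\log(1/\delta))/\epsilon)$ examples suffice \cite{Hanneke}. At $\beta=1$, our result shows that robust learning can cost a further factor $\log(1/\epsilon)/\gamma$. The optimal boosting bounds of Larsen and Ritzert \cite{LR} concern a different parameter, the VC dimension of the weak hypotheses.

Montasser \cite{M26} and Hanneke and Shaeiri \cite{HS} recently showed that classes of VC dimension $d$ are robustly learnable from $O((d+\log(1/\delta))/\epsilon)$ examples. Barely robust learnability does not bound the VC dimension, so these results do not apply here. For general classes, Montasser, Hanneke and Srebro \cite{MHS} placed the sample complexity between $\Omega(\mathfrak D/\epsilon)$ and $\tilde O(\mathfrak D/\epsilon)$, for a dimension $\mathfrak D$ that characterizes robust learnability. Theorem~\ref{thm:samples} shows that their upper bound cannot be made free of logarithms.

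\section{Preliminaries}

The label set $\cY$ is arbitrary in the upper bounds and equals $\{0,1\}$ in the lower bounds. We write $D_c$ for the law of $(x,c(x))$ with $x\sim D$. As in \cite{BMSZ}, learners may be randomized, boosters know $\cU$, and measurability is assumed. For a perturbation map $\mathcal V$, let
\[
\Rob_{\mathcal V}(h)=\{x:h(z)=h(x)\text{ for all }z\in\mathcal V(x)\}.
\]
Thus $D$ is admissible exactly when $D(\Rob_\cU(c))=1$.

Let $\cU^{-1}(z)=\{x:z\in\cU(x)\}$. The \emph{selective classifier} $G_h$ outputs $y$ at $z$ if $\cU^{-1}(z)$ is nonempty and $h\equiv y$ on it. Otherwise it outputs $\perp$. If $z\in\cU(x)$, then $x\in\cU^{-1}(z)\subseteq\UU(x)$. So, as observed in \cite{BMSZ}, every $z\in\cU(x)$ satisfies
\begin{equation}\label{eq:selective}
G_h(z)\in\{h(x),\perp\},\qquad\text{and}\qquad G_h(z)=h(x)\ \text{ if }x\in\Rob_{\UU}(h).
\end{equation}

\begin{defn}[Strongly Robust Learner]
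A learner \emph{$(\epsilon,\delta)$-robustly learns} $c$ from $n$ examples if, for every admissible $D$, its output $H$ on $n$ i.i.d.\ examples from $D_c$ has $\Risk(H;D_c)\le\epsilon$ with probability at least $1-\delta$.
\end{defn}

A class is learnable, in either sense, if a single learner works for all its concepts.

\section{Boosting a Barely Robust Learner up to the Threshold}

Define the \emph{score} of $h$ on a labeled example by
\[
\sigma_h(x,y)=\begin{cases}
+1&\text{if }h(x)=y\text{ and }x\in\Rob_{\UU}(h),\\
-1&\text{if }h(x)\ne y,\\
0&\text{otherwise.}
\end{cases}
\]
Let $\Vote(h_1,\dots,h_T)(z)$ be the most frequent label among $G_{h_1}(z),\dots,G_{h_T}(z)$. Abstentions are ignored, and ties are broken by a fixed rule.

\begin{framed}
\noindent\textbf{Algorithm 1: RoVote.}\\
\textbf{Input:} examples $S=((x_i,y_i))_{i=1}^n$ and a $(\beta,\eta,\frac12)$-barely robust learner $\bA$.
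\begin{enumerate}
\item Set $\alpha=\frac12\ln\frac{\beta-\eta}{\eta}$, $T=\lceil\ln(4/\epsilon)/\Gamma\rceil$ and $K=4T+\lceil8\ln(2/\delta)\rceil$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Let $w_t(i)=\exp\big(-\alpha\sum_{r<t}\sigma_{h_r}(x_i,y_i)\big)$ and $Q_t(i)=w_t(i)/\sum_jw_t(j)$.
\item Draw $m$ indices i.i.d.\ from $Q_t$. Run $\bA$ on these examples, with a fresh random seed, to obtain $h$.
\item If $\sum_iQ_t(i)e^{-\alpha\sigma_h(x_i,y_i)}\le1-\Gamma$, accept and set $h_t=h$. Otherwise return to (b).
\end{enumerate}
\end{enumerate}
\textbf{Output:} $\Vote(h_1,\dots,h_T)$. If $K$ calls to $\bA$ do not complete Step 2, stop and output an arbitrary predictor.
\end{framed}

\begin{thm}\label{thm:main}
Let $\beta\in(0,1]$, $0<\eta<\beta/2$ and $\epsilon,\delta\in(0,1)$. For any $\cU$ and $c$, let $\bA$ be $(\beta,\eta,\frac12)$-barely robust for $c$ with $m$ examples. Then RoVote $(\epsilon,\delta)$-robustly learns $c$ from
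\[
n=\left\lceil\frac4\epsilon\left((m+1)T+\ln\frac2\delta\right)\right\rceil\text{ examples},\qquad\text{where } T=\left\lceil\frac{\ln(4/\epsilon)}{\Gamma}\right\rceil,
\]
and makes at most $4T+\lceil8\ln(2/\delta)\rceil$ calls to $\bA$.
\end{thm}

\paragraph{High-level Strategy.}
In a cascade, the first classifier that does not abstain decides the label, so its errors are never repaired. A vote can repair them. Under \eqref{eq:barely}, the score is $+1$ on mass at least $\beta-\eta$ and $-1$ on mass at most $\eta$, so reweighting makes progress when $\eta<\beta/2$. Without the test in Step 2(c), deleting examples that were never drawn would leave the output unchanged, which gives a sharp generalization bound. The test breaks this property, but it increases the probability of any event by a factor of at most $2^T$.

\begin{lem}\label{lem:score}
(a) If $\sum_t\sigma_{h_t}(x,y)>0$, then $\Vote(h_1,\dots,h_T)$ equals $y$ on all of $\cU(x)$.

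(b) If $h$ satisfies \eqref{eq:barely} under a distribution $Q$, then $\E_{x\sim Q}\,e^{-\alpha\sigma_h(x,c(x))}\le1-\Gamma$.
\end{lem}

\begin{proof}
(a) Fix $z\in\cU(x)$. By \eqref{eq:selective}, each $h_t$ with score $+1$ votes for $y$ at $z$, and only those with score $-1$ can vote for another label. So $y$ receives more votes than all other labels together.

(b) We have $Q(\sigma_h=1)\ge\beta-\eta$, $Q(\sigma_h=-1)\le\eta$ and $\alpha>0$. The expectation is therefore at most
\[
1-(\beta-\eta)(1-e^{-\alpha})+\eta(e^\alpha-1)=1-\beta+2\sqrt{\eta(\beta-\eta)}=1-\Gamma.\qedhere
\]
\end{proof}

Say that $H$ \emph{errs on} $i$ if $H(z)\ne y_i$ for some $z\in\cU(x_i)$. Call the pair $(S,H)$ \emph{misleading} if $H$ errs on at most $\epsilon n/4$ indices and yet $\Risk(H;D_c)>\epsilon$. The \emph{untested run} is the version of RoVote that always accepts in Step 2(c). The next lemma is a variant of the arguments in \cite{BHMZ,CLR}.

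\begin{lem}\label{lem:stable}
Let $S\sim D_c^n$ and let $H$ be the output of the untested run. Then $(S,H)$ is misleading with probability at most $2^{mT}e^{-\epsilon n/4}$.
\end{lem}

\begin{proof}
Draw in advance a seed for each round, and independent standard exponential variables $E_{t,l,i}$ for $t\le T$, $l\le m$ and $i\le n$. For nonempty $J\subseteq[n]$, let $H_J$ be the output when the $l$th index in round $t$ is chosen as
\[
\arg\min_{i\in J}\ E_{t,l,i}/w_t(i).
\]
This selects $i\in J$ with probability proportional to $w_t(i)$, so we may take $H=H_{[n]}$. The predictor $H_J$ does not depend on examples outside $J$. If $J$ contains every index selected in the run on $[n]$, then by induction the two runs make the same selections, and $H_J=H$.

Now let $J$ be an independent, uniformly random subset of $[n]$. Let $F$ be the event that $J\ne\emptyset$, $\Risk(H_J;D_c)>\epsilon$, and $H_J$ errs on no index outside $J$. Given $J$ and $H_J$, the examples outside $J$ are i.i.d.\ from $D_c$. Hence
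\[
\Pr[F]\le\E(1-\epsilon)^{n-|J|}=(1-\epsilon/2)^n\le e^{-\epsilon n/2}.
\]
If $(S,H)$ is misleading, then $F$ occurs whenever $J$ contains all selected indices and all indices on which $H$ errs. There are at most $mT+\epsilon n/4$ of these. Thus $\Pr[F]\ge2^{-mT-\epsilon n/4}\Pr[(S,H)\text{ is misleading}]$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an admissible $D$. Almost surely every $x_i$ lies in $\Rob_\cU(c)$, so every distribution on the sample is admissible. We analyze the run without the cap $K$, and charge the event that it exceeds the cap to the failure probability.

\paragraph{Oracle Complexity.}
By Lemma~\ref{lem:score}(b), each call is accepted with probability at least $1/2$, given $S$ and the past. By Hoeffding's inequality, more than $K$ calls are needed with probability at most
\[
\Pr[\mathrm{Bin}(K,\tfrac12)\le K/4]\le e^{-K/8}\le\delta/2 .
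\]

\paragraph{Robust Error on the Sample.}
Each accepted hypothesis multiplies the total weight by at most $1-\Gamma$. Therefore $\sum_iw_{T+1}(i)\le n(1-\Gamma)^T\le\epsilon n/4$. By Lemma~\ref{lem:score}(a), every index on which the output errs has $w_{T+1}(i)\ge1$. So there are at most $\epsilon n/4$ such indices.

\paragraph{Robust Risk.}
Fix $S$. The \emph{record} of a round is its accepted index tuple together with its seed. Given the earlier records, the next record has the law it would have in the untested run, conditioned on an event of probability at least $1/2$. Its density with respect to the untested law is thus at most $2$. The sequence of all $T$ records, which determines the output, has density at most $2^T$. Averaging over $S$ and applying Lemma~\ref{lem:stable} gives
\[
\Pr[\Risk(H;D_c)>\epsilon]=\Pr[(S,H)\text{ is misleading}]\le2^{(m+1)T}e^{-\epsilon n/4}\le\delta/2.
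\]
Adding the two failure probabilities completes the proof.
\end{proof}

\subsection{Boosting with Very Small Natural Error}

Under the hypothesis of \cite[Theorem~1]{BMSZ}, their cascade needs fewer examples if its rounds share a single budget. The reason is that the cost of a round grows geometrically, so the last rounds dominate.

\begin{thm}\label{thm:cascade}
Let $T_0=\lceil\ln(2/\epsilon)/\beta\rceil$, and let $\bA$ be $(\beta,\frac{\beta\epsilon}{2},\frac{\delta}{2T_0})$-barely robust for $c$ with $m$ examples. Then $c$ can be $(\epsilon,\delta)$-robustly learned with at most $T_0$ calls to $\bA$ and $n=\lceil\frac4\epsilon(\frac m\beta+\ln\frac2\delta)\rceil$ examples.
\end{thm}

\begin{proof}
Let $W_t=\cX\setminus\bigcup_{r<t}\Rob_{\UU}(h_r)$ and $\mu_t=D(W_t)$. In round $t\le T_0$, read fresh examples until $m$ of them lie in $W_t$, and run $\bA$ on these to get $h_t$. Stop when $n$ examples have been read or all rounds are done. If $r$ rounds were completed, predict with the first of $G_{h_1},\dots,G_{h_r}$ that does not abstain, and arbitrarily if all abstain.

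For the analysis, let the process continue on an infinite stream. Let $F$ be the event that every $h_t$ produced satisfies \eqref{eq:barely} under $D(\cdot\mid W_t)$. Then $\Pr[F]\ge1-\delta/2$, and on $F$ we have $\mu_{t+1}\le(1-\beta)\mu_t$. By \eqref{eq:selective}, a robust error at $x$ requires either $x\in W_{r+1}$, or $x\in W_t$ and $h_t(x)\ne c(x)$ for some $t\le r$. On $F$, the robust risk is therefore at most
\[
\mu_{r+1}+\frac{\beta\epsilon}{2}\sum_{t\le r}\mu_t\le\mu_{r+1}+\frac\epsilon2.
\]
Call a round $t\le T_0$ \emph{early} if $\mu_t>\epsilon/2$. Since $(1-\beta)^{T_0}\le\epsilon/2$, it suffices that all early rounds finish within the budget.

The number $N_t$ of examples read in an early round is a sum of $m$ geometric variables with parameter $\mu_t$. Hence
\[
\E\big[(1-\epsilon/4)^{-N_t}\mid\text{past}\big]=\Big(1-\frac{\epsilon}{4\mu_t}\Big)^{-m}\le e^{m\epsilon/(2\mu_t)}.
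\]
So $Z=\prod_{t\text{ early}}(1-\epsilon/4)^{-N_t}e^{-m\epsilon/(2\mu_t)}$ has mean at most $1$. On $F$,
\[
\sum_{t\text{ early}}\frac{\epsilon}{2\mu_t}\le\sum_{i\ge0}(1-\beta)^i=\frac1\beta .
\]
If $F$ holds and the early rounds read more than $n$ examples, then $Z\ge e^{\epsilon n/4-m/\beta}\ge2/\delta$. By Markov's inequality, this has probability at most $\delta/2$.
\end{proof}

\section{The Necessity of the Sample Size, the Threshold and the Calls}

We begin with the number of examples, and turn to the threshold and the oracle calls at the end of the section. We have not tried to optimize constants.

\begin{thm}\label{thm:samples}
There are absolute constants $C,C'>0$ with the following property. Let $\beta\in(0,1]$, $\beta/6\le\eta<\beta/2$, $\delta_0\in(0,\frac12]$ and $m\ge C/(\delta_0\gamma^2)$. Then there are a countable space $\cX$, a perturbation map $\cU$ and a class $\cC\subseteq\{0,1\}^\cX$ such that:
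\begin{enumerate}
\item $\cC$ is $(\beta,\eta,\delta_0)$-barely robustly learnable with $m$ examples.
\item For all $\epsilon\le10^{-9}$ and $\delta\le\frac14$, every learner that $(\epsilon,\delta)$-robustly learns $\cC$ uses at least
\[
\frac1{C'}\left(\frac{m\ln(1/\epsilon)}{\Gamma\epsilon}+\frac{\ln(1/\delta)}{\epsilon}\right)\text{ examples.}
\]
\end{enumerate}
\end{thm}

\paragraph{High-level Strategy.}
Each natural example carries a tag that the adversary can erase, much like privileged information in the sense of Vapnik and Vashist \cite{VV}. The tags of two examples $j$ and $k$ hold additive shares of the product $y_jy_k$ of their labels. Uniform shares modulo an integer would reveal nothing. Our shares are integers in $[-L,L]$, and this boundedness lets one example predict another with advantage of order $1/L$, under every distribution. Yet the shares can be drawn so that an example labeled $0$ reveals nothing about another label, and an example labeled $1$ reveals only $O(1/L^2)$ in $\chi^2$-divergence. If the label $1$ has frequency about $\epsilon$, overcoming the prior odds then takes $L^2\log(1/\epsilon)$ examples labeled $1$.

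\paragraph{Cells and Tables.}
All our lower bounds use the following spaces. Fix a countable set $\cK$ and a nonempty countable set of \emph{tags}. For $k\in\cK$, \emph{cell} $k$ consists of a center $z_k$ and a leaf $(k,y,a)$ for each $y\in\{0,1\}$ and each tag $a$. The space $\cX$ is the disjoint union of the cells. For a leaf $x$ of cell $k$, let $\cU(x)=\{x,z_k\}$, and let $\cU(z_k)$ be the whole cell. Then $\UU(x)$ is always the cell of $x$.

A \emph{configuration} chooses one leaf $x_k=(k,y_k,a_k)$ in each cell. Its concept $c$ equals $y_k$ on $\{x_k,z_k\}$ and $1-y_k$ on the rest of cell $k$. Then $\Rob_\cU(c)=\{x_k:k\in\cK\}$, so we identify admissible distributions with distributions on $\cK$. Every predictor satisfies
\begin{equation}\label{eq:center}
\Risk(H;D_c)\ge\Pr_{k\sim D}[H(z_k)\ne y_k].
\end{equation}

A \emph{soft table} $\pi$ assigns to each cell a distribution $\pi_k$ on $\{0,1,\perp\}$. Its coverage and error are
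\[
\cov(\pi)=\E_{k\sim D}[\pi_k(0)+\pi_k(1)],\qquad\err(\pi)=\E_{k\sim D}[\pi_k(1-y_k)].
\]
A \emph{table} $v\in\{0,1,\perp\}^\cK$ is the deterministic special case. It defines a predictor $h_v$ as follows. If $v_k\ne\perp$, then $h_v\equiv v_k$ on cell $k$. Otherwise $h_v(k,y,a)=y$ and $h_v(z_k)=0$. The two probabilities in \eqref{eq:barely} for $h_v$ are exactly $\cov(v)$ and $\err(v)$.

To \emph{round} $\pi$ with $s$ fresh examples, draw $v_k\sim\pi_k$ independently for all $k$, and then overwrite $v_k$ by the observed label in each sampled cell. A similar use of memorization and random guessing appears in \cite[Claim~A.1]{BHKT}.

\begin{lem}\label{lem:round}
For any $\zeta>0$, with probability at least $1-1/(2s\zeta^2)$, the rounded table has $\cov(v)\ge\cov(\pi)-\zeta$ and $\err(v)\le\err(\pi)+\zeta$. If $\cov(\pi)=1$, then $\cov(v)=1$ almost surely.
\end{lem}

\begin{proof}
Given the sample, $\cov(v)$ has mean at least $\cov(\pi)$ and $\err(v)$ has mean at most $\err(\pi)$. Each has conditional variance at most $\frac14\sum_{k\text{ unsampled}}D(k)^2$. Since $u(1-u)^s\le1/s$ on $[0,1]$, this bound has expectation $\frac14\sum_kD(k)^2(1-D(k))^s\le1/(4s)$. Apply Chebyshev's inequality conditionally and average. The last claim is immediate.
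\end{proof}

\paragraph{The Class.}
For positive integers $B$ and $L$, let $\cK=[B]\times\mathbb N$, and call each set $\{b\}\times\mathbb N$ a \emph{block}. The tags are the finitely supported functions $\cK\to\{-L,\dots,L\}$, and we write $a_{jk}=a_j(k)$. The class $\cC_{B,L}$ consists of the concepts of all configurations with
\begin{equation}\label{eq:shares}
a_{jk}+a_{kj}=y_jy_k\qquad\text{for all distinct $j,k$ in the same block.}
\end{equation}

The next two lemmas give a barely robust learner for this class. The first uses a single example.

\begin{lem}\label{lem:pair}
Let $\rho\in(0,1)$. From $x_j$ alone one can compute a soft table $\pi^j$ on the block of $j$ so that, in every configuration satisfying \eqref{eq:shares} and for all $j,k$ in the same block,
\[
\pi^j_k(0)+\pi^j_k(1)\ge\rho^{4L+1}\qquad\text{and}\qquad\pi^j_k(1-y_k)\le\rho\,\pi^k_j(y_j).
\]
\end{lem}

\begin{proof}
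Set $\pi^j_j(y_j)=1$, which settles the case $k=j$. For $k\ne j$, let $u_{jk}=8a_{jk}-4y_j+1$. This is an odd integer with $|u_{jk}|\le8L+3$, and \eqref{eq:shares} gives
\begin{equation}\label{eq:u}
u_{jk}+u_{kj}=2(2y_j-1)(2y_k-1).
\end{equation}
Example $j$ guesses that $y_k=y_j$ if $u_{jk}>0$, and that $y_k\ne y_j$ otherwise. Let $\pi^j_k$ put mass $\rho^{(8L+3-|u_{jk}|)/2}\in[\rho^{4L+1},1]$ on the guessed label, and the rest on $\perp$.

If the guess is right, then $\pi^j_k(1-y_k)=0$. If it is wrong, then $u_{jk}$ and the right side of \eqref{eq:u} have opposite signs. In that case $u_{kj}$ has the sign of the right side, and $|u_{kj}|=|u_{jk}|+2$. So the guess of $k$ about $j$ is right and has $1/\rho$ times as much mass.
\end{proof}

Let $\kappa=e^{-40}$ and $\beta_0=\kappa/6$.

\begin{lem}\label{lem:easy}
Under the hypotheses of Theorem~\ref{thm:samples}, suppose also that $\beta\le\beta_0$. Put $s=\lfloor m/3\rfloor$, $B=\lfloor\beta_0s/\beta\rfloor$ and $L=\lceil\beta/\gamma\rceil$. There is a learner for $\cC_{B,L}$ that uses at most $m$ examples and, with probability at least $1-\delta_0$, outputs a table $v$ with $\cov(v)\ge\beta$ and $\err(v)\le\eta$.
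\end{lem}

\begin{proof}
Let $\theta=\gamma/\beta\in(0,\frac23]$, $\rho=\big(\frac{1-\theta}{1+\theta}\big)^2$, $p=\frac{\rho}{1+\rho}$ and $\zeta=\gamma/24$. On this range $\ln(1/\rho)\le5\theta$ and $(4L+1)\theta\le8$, so $\rho^{4L+1}\ge\kappa$. Also
\begin{equation}\label{eq:slack}
\frac\eta\beta-p=\frac{\theta(1-\theta^2)}{2(1+\theta^2)}\ge\frac\theta6,\qquad\text{and hence}\qquad p\beta+4\zeta\le\eta .
\end{equation}
The learner uses three independent samples of size $s$.

\emph{Averaging.} Let $D_b$ be the mass of block $b$, and let $n_b$ count the examples of the first sample in it. On a block with $n_b\ge1$, let $\pi$ be the average of the soft tables $\pi^j$ of these $n_b$ examples. On the other blocks, let $\pi$ be $\perp$.

Let $\mu=\sum_{b:n_b\ge1}D_b$. Using $(1-u)^s\le1/(1+su)$ and the concavity of $u/(1+su)$ for the mean, and the pairwise negative correlation of the events $\{n_b=0\}$ for the variance, we get
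\begin{equation}\label{eq:mass}
\E\mu\ge\frac{s}{s+B},\qquad\mathrm{Var}(\mu)\le\sum_bD_b^2(1-D_b)^s\le\frac1s .
\end{equation}
Since $s+B\le2\beta_0s/\beta$, we have $\E\mu\ge3\beta/\kappa$. Lemma~\ref{lem:pair} gives $\cov(\pi)\ge\kappa\mu$. Hence $\cov(\pi)\ge3\beta-\zeta$, except with probability $1/(s\zeta^2)$.

For $j$ in a block $b$ of positive mass, let
\[
Y_j=\E_{k\sim D(\cdot\mid b)}\big[(1-p)\,\pi^j_k(1-y_k)-p\,\pi^j_k(y_k)\big]\in[-1,1].
\]
When $j\sim D(\cdot\mid b)$, the pair $(j,k)$ is exchangeable. Since $(1-p)\rho=p$, Lemma~\ref{lem:pair} gives $\E Y_j\le0$. Summing over the sample with multiplicity,
\[
\err(\pi)-p\,\cov(\pi)=\sum_{b:n_b\ge1}\frac{D_b}{n_b}\sum_{j\text{ sampled in }b}Y_j .
\]
Given the counts $(n_b)$, this has mean at most $0$ and variance at most $\sum_{b:n_b\ge1}D_b^2/n_b$. That bound has expectation at most $2/s$, because $1/n_b\le2/(n_b+1)$ and $\E[1/(n_b+1)]\le1/(sD_b)$. Hence $\err(\pi)\le p\,\cov(\pi)+\zeta$, except with probability $2/(s\zeta^2)$.

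\emph{Thinning.} Let $\hat r$ be the mean of $\pi_k(0)+\pi_k(1)$ over the second sample. Then $|\hat r-\cov(\pi)|\le\zeta$, except with probability $1/(4s\zeta^2)$. Obtain $\pi'$ by multiplying all label probabilities by $\min\{1,(\beta+2\zeta)/\hat r\}$ and moving the removed mass to $\perp$. When the three estimates above hold, $\hat r\ge3\beta-2\zeta\ge\beta+2\zeta$. Using $p\le\frac12$, we then have
\[
\beta+\zeta\le\cov(\pi')\le\beta+3\zeta,\qquad\err(\pi')\le p(\beta+3\zeta)+\zeta\le p\beta+3\zeta .
\]

\emph{Rounding.} Round $\pi'$ with the third sample. By Lemma~\ref{lem:round} and \eqref{eq:slack}, we obtain $\cov(v)\ge\beta$ and $\err(v)\le\eta$. The total failure probability is at most $4/(s\zeta^2)$, which is at most $\delta_0$ when $C$ is large enough.
\end{proof}

The next lemma shows that the same class is hard to learn strongly.

\begin{lem}\label{lem:hard}
Let $B\ge100$, $L\ge1$, $\epsilon\le10^{-9}$ and $\delta\le\frac14$. If $\cC_{B,L}$ is $(\epsilon,\delta)$-robustly learnable from $n$ examples, then
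\[
n\ge\frac{BL^2\ln(1/(4\epsilon))}{1024\,\epsilon}\qquad\text{and}\qquad n\ge\frac{\ln(1/(2\delta))}{4\epsilon}.
\]
\end{lem}

\begin{proof}
\emph{Two laws for the shares.} For $i\in\mathbb Z$, let $\tau(i)=\max\{L+1-|i|,0\}$. Define probability distributions
\[
\nu_0(i)=\tau(i)^2/Z_0,\qquad\nu_1(i)=\tau(i)\tau(i-1)/Z_1 .
\]
The support of $\nu_0$ is $\{-L,\dots,L\}$, and it contains the support of $\nu_1$. For $e\in\{0,1\}$, the law $\nu_e$ is invariant under $i\mapsto e-i$. The normalizing constants satisfy
\[
Z_0=\frac{(L+1)(2(L+1)^2+1)}{3},\qquad Z_0-Z_1=\frac12\sum_i(\tau(i)-\tau(i-1))^2=L+1 .
\]
Therefore
\begin{equation}\label{eq:chi}
\sum_{|i|\le L}\frac{\nu_1(i)^2}{\nu_0(i)}=\frac{Z_0}{Z_1^2}\sum_{|i|\le L}\tau(i-1)^2\le\frac{Z_0^2}{Z_1^2}=\left(1+\frac{3}{2L(L+2)}\right)^2\le1+\frac4{L^2}.
\end{equation}

\emph{A random target.} Put $q=4\epsilon$, $N=\lceil L^2\ln(1/q)/(8q)\rceil$ and $M=BN$. Call the first $N$ cells of each block \emph{active}, and let $D$ be uniform on the $M$ active cells. Give these cells independent $\mathrm{Bernoulli}(q)$ labels. Independently for each unordered pair of active cells $j,k$ in the same block, draw $a_{jk}\sim\nu_{y_jy_k}$ and set $a_{kj}=y_jy_k-a_{jk}$. By the invariance above, the order of the pair does not matter. Set all other labels and tag entries to $0$. This configuration satisfies \eqref{eq:shares}.

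Fix an active cell $k$, and let $P_0$ and $P_1$ be the laws of $(x_j)_{j\ne k}$ given $y_k=0$ and $y_k=1$. This collection contains the shares $a_{jk}$ but not the shares $a_{kj}$. Given the other labels, the only entries whose law depends on $y_k$ are the $a_{jk}$ with $j$ in the block of $k$ and $y_j=1$. So the likelihood ratio $\Lambda=dP_1/dP_0$ is the product of $\nu_1(a_{jk})/\nu_0(a_{jk})$ over these $j$. By independence and \eqref{eq:chi},
\begin{equation}\label{eq:second}
\E_{P_0}\Lambda^2\le(1+4q/L^2)^{N-1}\le q^{-1/2}.
\end{equation}

\emph{Few ones can be found.} Suppose that $n\le M/32$. Fix the learner's seed and the sequence of sampled cells, which are independent of the configuration. Let $H$ be the output. Let $I$ and $\hat I$ be the sets of active cells with $y_k=1$ and with $H(z_k)=1$, respectively. Put $\tilde I=\hat I$ if $|\hat I|\le3qM$, and $\tilde I=\emptyset$ otherwise.

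If $k$ is active and unsampled, then $\tilde I$ is a function of $(x_j)_{j\neq k}$. Cauchy--Schwarz, \eqref{eq:second} and $1-q\ge\frac12$ give
\[
\Pr[k\in\tilde I\cap I]=q\,\E_{P_0}\big[\Lambda\,\mathbf 1\{k\in\tilde I\}\big]\le q^{3/4}\sqrt{P_0(k\in\tilde I)}\le q^{3/4}\sqrt{2\Pr[k\in\tilde I]} .
\]
Each sampled cell lies in $I$ with probability $q$. Since $\sum_k\Pr[k\in\tilde I]\le3qM$, a second use of Cauchy--Schwarz yields
\[
\E|\tilde I\cap I|\le qn+\sqrt6\,q^{1/4}\cdot qM\le qM/16 .
\]
By Markov's inequality, $|\tilde I\cap I|\ge qM/4$ has probability at most $1/4$. Also $qM\ge B\ge100$, so by Chebyshev's inequality $qM/2\le|I|\le2qM$ fails with probability at most $4/(qM)\le0.04$.

Suppose that $|I|$ lies in this range and $\Risk(H;D_c)\le\epsilon$. By \eqref{eq:center}, $|\hat I\triangle I|\le qM/4$. This forces $\tilde I=\hat I$ and $|\tilde I\cap I|\ge qM/4$. So the learner succeeds with probability at most $0.29$ on the random target, and hence on some fixed target. This contradicts $\delta\le\frac14$. Thus $n>M/32$, which is the first bound.

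\emph{The confidence term.} Take the configuration with all labels and tags zero, and the one obtained from it by setting a single label $y_k$ to $1$. Both satisfy \eqref{eq:shares}. Put mass $2\epsilon$ on $k$ and the rest on one other cell. With probability $(1-2\epsilon)^n$ the sample misses $k$, and is then the same for both targets. For one of them, the learner then mislabels $z_k$ with probability at least $\frac12$. Hence $\delta\ge\frac12(1-2\epsilon)^n\ge\frac12e^{-4\epsilon n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
For $\beta\le\beta_0$, take the class and the learner of Lemma~\ref{lem:easy}, with output $h_v$. For large $C$ we have $B\ge s\ge100$, and by \eqref{eq:Gamma},
\[
BL^2\ge\frac{\beta_0s}{2\beta}\cdot\frac{\beta^2}{\gamma^2}\ge\frac{\beta_0s}{4\Gamma}.
\]
Lemma~\ref{lem:hard} now gives the theorem. For $\beta>\beta_0$ we reduce to this case, enlarging $C$ and $C'$ by absolute factors.

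\emph{Case $\gamma\le\beta_0/6$.} Let $\eta_0=\beta_0/2-2\gamma\ge\beta_0/6$. Take the class and the learner for the parameters $(\beta_0,\eta_0,\delta_0/2)$ and $\lfloor m/2\rfloor$ examples. The value of $\Gamma$ for these parameters is at most $16\gamma^2/\beta_0\le32\Gamma/\beta_0$, so the class obeys the required lower bound.

Given the learner's table $v$, form a soft table $\pi$ by replacing each $\perp$, with probability $\lambda$, by a uniform label. Here $\lambda$ solves $\beta_0+\lambda(1-\beta_0)=\min\{1,\beta+\gamma\}$. If $\cov(v)\ge\beta_0$ and $\err(v)\le\eta_0$, then
\[
\cov(\pi)\ge\min\{1,\beta+\gamma\},\qquad\err(\pi)\le\eta_0+\tfrac12(\beta+\gamma-\beta_0)=\eta-\gamma .
\]
Round $\pi$ with the remaining examples. Lemma~\ref{lem:round} with $\zeta=\gamma$ shows that the resulting learner is $(\beta,\eta,\delta_0)$-barely robust.

\emph{Case $\gamma>\beta_0/6$.} Now $\Gamma\ge\beta_0^2/72$. Take the class for the parameters $(\beta_0,\beta_0/4,\frac12)$ and $m'$ examples. By Theorem~\ref{thm:main}, it is $(\beta_0/6,\delta_0)$-robustly learnable from at most $C_1(m'+\ln(2/\delta_0))$ examples, for an absolute constant $C_1$. With $m'=\lfloor m/(2C_1)\rfloor$ and $C$ large, this is at most $m$. From the output $H$, form the table $v_k=H(z_k)$. It has coverage $1$, and by \eqref{eq:center} its error is at most $\beta_0/6\le\eta$ with probability at least $1-\delta_0$. The required lower bound holds because $m'=\Omega(m/\Gamma)$.
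\end{proof}

We turn to the threshold and the number of calls. A \emph{black-box booster} receives $n$ examples and makes at most $T$ calls to $\bA$, on labeled sequences of its choice. Each call uses fresh internal randomness. The booster must $(\epsilon,\delta)$-robustly learn $c$ whenever $\bA$ is $(\beta,\eta,\delta_0)$-barely robust for $c$ with $m$ examples. The numbers $n$ and $T$ may depend on all these numerical parameters, but not on $c$, $D$ or $\bA$.

\begin{thm}\label{thm:threshold}
Let $\beta\in(0,1]$ and $\delta_0,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\eta>\beta/2$, some class is $(\beta,\eta,\delta_0)$-barely robustly learnable but is not $(\epsilon,\delta)$-robustly learnable for any $\epsilon<\frac12$.
\item[(b)] Let $\beta\le\frac12$, $0<\eta<\beta/2$ and $m\ge16/(\delta_0\min\{\eta,\gamma\}^2)$. Every black-box booster, whatever its sample size, has $T\ge\ln(1/(4\epsilon))/(32\Gamma)$.
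\end{enumerate}
\end{thm}

Both parts use $\cK=\mathbb N$, a single tag, and the class of all configurations. Fix $p_+,p_-\ge0$ with $p_++p_-\le1$. A \emph{noisy table} has independent entries that equal $y_k$, $1-y_k$ and $\perp$ with probabilities $p_+$, $p_-$ and $1-p_+-p_-$. Let $e_T$ be the Bayes error for predicting a uniform label from $T$ such entries. Then $e_0=\frac12$. Cauchy--Schwarz gives $\sum\min(P,Q)\ge\frac12(\sum\sqrt{PQ})^2$ for any two distributions, and therefore
\begin{equation}\label{eq:bayes}
e_T\ge\tfrac14\big(1-(\sqrt{p_+}-\sqrt{p_-})^2\big)^{2T}.
\end{equation}

\begin{lem}\label{lem:noisy}
If $\epsilon<e_T$, then for no $n$ can a learner $(\epsilon,\delta)$-robustly learn this class from $n$ examples and $T$ independent noisy tables.
\end{lem}

\begin{proof}
Let $D$ be uniform on $[M]$. Give these cells independent uniform labels, and give all other cells the label $0$. Fix the learner's seed and the sampled cells. Given all observations, the labels of the unsampled cells in $[M]$ are independent. The learner mislabels such a center $z_k$ with conditional probability at least $b_k$, the smaller of the two posterior probabilities. The $b_k$ are i.i.d.\ with mean $e_T$.

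Apply Chebyshev's inequality to $\sum_kb_k$, and then, conditionally, to the number of mislabeled centers. As $M\to\infty$ with $n$ fixed, the fraction of mislabeled centers exceeds $\epsilon$ with probability tending to $1$. By \eqref{eq:center}, the learner fails with probability greater than $\delta$ on some target.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $\zeta=(2\eta-\beta)/3$, and let $\pi_k(0)=\pi_k(1)=\frac12\min\{1,\beta+\zeta\}$ for every $k$. Round $\pi$ with $\lceil1/(\delta_0\zeta^2)\rceil$ examples. By Lemma~\ref{lem:round}, with probability at least $1-\delta_0$ the result has coverage at least $\beta$ and error at most $(\beta+\zeta)/2+\zeta=\eta$. Lemma~\ref{lem:noisy} with $T=0$ rules out robust learning.

(b) Let $\zeta=\min\{\eta,\gamma\}/4$, $p_-=\eta-\zeta$ and $p_+=\beta-\eta+2\zeta$. For a target $c$, let $\bA_c$ draw a noisy table, overwrite it with the labels supplied in its input, and return the associated predictor. By Lemma~\ref{lem:round}, $\bA_c$ is $(\beta,\eta,\delta_0)$-barely robust for $c$ with $m$ examples.

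Any $T$ calls to $\bA_c$ can be simulated from $T$ noisy tables. So Lemma~\ref{lem:noisy} forces $\epsilon\ge e_T$. Put $\Gamma'=(\sqrt{p_+}-\sqrt{p_-})^2$. Then $\Gamma'\le p_++p_-\le9/16$, and
\[
\Gamma'\le\frac{(p_+-p_-)^2}{p_++p_-}\le\frac{4\gamma^2}{\beta}\le8\Gamma .
\]
Since $1-u\ge e^{-2u}$ on $[0,9/16]$, inequality \eqref{eq:bayes} gives $\epsilon\ge\frac14e^{-32\Gamma T}$.
\end{proof}

\section{Discussion}

We close with two consequences and the cases that remain open.

\paragraph{Weakly robust learners.}
The proof of Theorem~\ref{thm:main} needs only the two properties of the score in Lemma~\ref{lem:score}. Suppose that $\bA$ instead $(\frac13,\frac12)$-robustly learns $c$ from $m$ examples. Replace $G_h$ by $h$, and let the score be $+1$ if $h\equiv y$ on $\cU(x)$ and $-1$ otherwise. Both properties then hold with $(\beta,\eta)=(1,\frac13)$. So $O((m\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples suffice. This improves the factor $\log^2(m/\epsilon)$ for $\alpha$-Boost stated in \cite[Lemma~4]{BMSZ}, and it is optimal by Theorem~\ref{thm:samples} with $\beta=1$.

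\paragraph{Reducing the error at fixed robustness.}
A second question in \cite{BMSZ} asks whether natural error $\frac13$ can be made arbitrarily small while $\beta$ stays fixed. For $\beta<\frac23$ the answer is no. Otherwise, Theorem~\ref{thm:main} would robustly learn the class of Theorem~\ref{thm:threshold}(a).

\paragraph{What remains open.}
We do not settle the boundary value $\eta=\beta/2$. The factor $\log(1/\epsilon)$ in the sample size is necessary for $\eta\ge\beta/6$ and unnecessary under the hypothesis of Theorem~\ref{thm:cascade}, but we have not determined the transition between these regimes. Our quantitative lower bounds assume that $m$ is large in terms of $\beta$, $\eta$ and $\delta_0$. They also do not address the additive $\log(1/\delta)$ in the number of calls. Finally, all our results concern the realizable setting.

\appendix
\section{A Matching Lower Bound for Theorem~\ref{thm:cascade}}\label{app:cascade}

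Let $\beta\le\frac14$, $\delta_0\in(0,1)$ and $m\ge1/(\delta_0\beta^2)$. Take $B=\lfloor m/(4\beta)\rfloor$ cells, a single tag, and the class of all configurations. Consider the table that holds the observed label in each sampled cell and $\perp$ elsewhere. Its error is $0$. Apply \eqref{eq:mass} with $s=m$ and one cell per block. The coverage has mean at least $m/(m+B)\ge2\beta$ and variance at most $1/m$. By Chebyshev's inequality, this learner is $(\beta,0,\delta_0)$-barely robust with $m$ examples.

By \eqref{eq:center}, a robust learner for this class yields an ordinary PAC learner for $\{0,1\}^{[B]}$, which has VC dimension $B$. For $\epsilon\le\frac18$ and $\delta\le\frac1{100}$, PAC learning a class of VC dimension $B\ge2$ requires $\Omega((B+\log(1/\delta))/\epsilon)$ examples \cite{BEHW,EHKV}. Hence $\Omega((m/\beta+\log(1/\delta))/\epsilon)$ examples are necessary.

\end{document}
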